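\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Eemp}{\hat{\mathbb{E}}_m}
\newcommand{\estar}{\varepsilon_m^\star}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}

\title{The Price of Iterating: Sharp Worst-Case Bounds for Learning\\
Sub-Sampling Patterns with Proximal Gradient Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pattern of $n$ out of $p$ Fourier coefficients can be learned from $m$ training signals with excess error $\mathcal{O}(\sqrt{n\log(ep/n)/m})$. This guarantee counts the patterns and ignores the decoder. We determine how far it can be improved for proximal gradient decoding, with noiseless measurements and the normalized squared error truncated at one. For $T$ unit steps with any convex regularizer minimized at the origin, the ratio $p/n$ can be replaced by $L=\min\{T,p/n\}$, which gives a bound that is uniform in the resolution. This is sharp, including the constant: As $L$ and $m/(n\log L)$ grow, the minimax excess error for the worst regularizer is $(1+o(1))\sqrt{n\log L/(2m)}$. Ordinary iterative soft-thresholding has a minimax error of the same order when $p$ is a power of two and $2\le n\le p/2$. The improvement fails under Nesterov acceleration: For $n\ge2$, large $T$ and $p\ge 2^Tn$, we construct a convex regularizer for which $\log T$ must be replaced by $T$.
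\end{abstract}

\section{Introduction}

The learning-based approach to compressive magnetic resonance imaging (MRI), due to Li and Cevher \cite{LC}, fixes a decoder and selects the $n$ frequencies, out of $p$, on which it best reconstructs $m$ training signals. For the linear decoder, they proved that with probability at least $1-\beta$ the error of the learned pattern exceeds that of the best pattern by at most
\begin{equation}
\sqrt{\frac{2}{m}\left[\log\binom{p}{n}+\log\frac{2}{\beta}\right]}. \label{eq_LC}
\end{equation}
They closed by suggesting more expensive decoders, such as the Lasso, as a way to exchange computation for accuracy. The bound (\ref{eq_LC}) was later extended to all decoders \cite{Gozcu}. This generality leaves two questions unanswered:
\begin{enumerate}
\item The bound diverges with the \emph{resolution} $p$. Does a finer grid really call for more training signals, when the sampling budget and the number of decoding iterations stay the same?
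\item The bound is the same for one iteration as for a million. Does \emph{computation in the decoder} have a cost in training data?
\end{enumerate}

We show that the two questions have a common answer. In the worst case, $T$ proximal gradient steps make the learning problem as hard as choosing among $\min\{nT,p\}$ frequencies with an arbitrary decoder. Our contributions, all for noiseless measurements and truncated error, are the following:
\begin{enumerate}
\item For every convex regularizer minimized at the origin, $\mathcal{O}(n\log(eT)/\varepsilon^2)$ training signals give excess error $\varepsilon$, whatever $p$ is. The same holds for non-expansive denoisers that fix the origin. If the regularizer is $\gamma$-strongly convex with $0<\gamma\le1$, one may replace $T$ by $1/\gamma$ and run the decoder to convergence.
\item For the worst convex regularizer, we prove a lower bound on every learning rule that asymptotically matches the upper bound, with the same leading constant.
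\item For iterative soft-thresholding (ISTA) with any positive threshold, we determine the minimax excess error up to absolute constants, provided that $p$ is a power of two and $2\le n\le p/2$.
\item With Nesterov's momentum, the worst-case number of training signals is of order $nT/\varepsilon^2$, provided that $n\ge2$, $T$ is large and $p\ge2^Tn$.
\end{enumerate}

\section{Review of Existing Guarantees}

Let $\FF$ be the unitary discrete Fourier transform on $\mathbb{C}^p$. A pattern is a set $\Omega$ of $n$ frequencies, and the measurement of a signal $x$ is $y:=P_\Omega\FF x$, where $P_\Omega$ retains the entries in $\Omega$. The closest earlier results fall into three groups:
\begin{enumerate}
\item \emph{Learning the pattern.} The bound (\ref{eq_LC}) was given for constrained families of patterns in \cite{Bald}, and for arbitrary decoders and $[0,1]$-valued performance measures in \cite[Proposition 1]{Gozcu}. These guarantees depend on the logarithm of the number of admissible patterns. Patterns are also learned in practice for variational decoders \cite{Sherry} and for neural networks \cite{Bahadir}. We know of no earlier distribution-free bound for iterative decoders that is uniform in $p$, and of no lower bound in terms of $T$.
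\item \emph{Learning the decoder.} For unfolded ISTA with a learned dictionary or learned weights, \cite{BRS,SBR} give generalization bounds that are logarithmic in the depth and grow with the dimension. They cover the parameter set and use Lipschitz continuity in the parameters. That method gains nothing for patterns, because any two distinct sampling projections are at distance one in operator norm.
\item \emph{Stability of first-order methods.} Proximal gradient iterates are self-contracted \cite{BD}, whereas Nesterov's method can amplify a perturbation exponentially \cite{AK}. We use the former fact for the sharp constant, and the amplification mechanism of \cite{AK} for the accelerated lower bound.
\end{enumerate}

Our covering argument borrows from the hybrid argument for quantum search \cite{BBBV} and from the encoding method of Kleitman and Winston \cite{KW}. The change of measure in our lower bounds follows Arimoto's strong converse \cite{Arimoto}.

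\section{Data Triage with Iterative Decoding}

Write $\norm{\cdot}$ for the Euclidean norm, and $\Pi_S:=\FF^HP_S^TP_S\FF$ for the orthogonal projection onto a set $S$ of frequencies. For $\gamma\in[0,1]$, let $\RR_\gamma$ be the class of lower semicontinuous functions $R:\mathbb{C}^p\to[0,\infty]$ such that $R(0)=0$ and $R-\frac\gamma2\norm{\cdot}^2$ is convex. The class $\RR_0$ contains the wavelet $\ell_1$-norm, the total variation, and their combinations \cite{Lustig}.

The proximal gradient method with unit step size for
\[
\Phi(z):=\tfrac12\norm{\Pi_\Omega(z-x)}^2+R(z)
\]
starts at $z_0:=0$ and computes
\begin{equation}
z_t:=D_t\big(z_{t-1}+\Pi_\Omega(x-z_{t-1})\big),\qquad t=1,\ldots,T, \label{eq_dec}
\end{equation}
where $D_t(v)=\prox_R(v):=\arg\min_z\{\frac12\norm{z-v}^2+R(z)\}$. It accesses $x$ only through $y$. If $\gamma>0$, each step is a contraction, and we also allow $T=\infty$, in which case $z_T$ is the minimizer of $\Phi$.

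We score the output by
\[
f_\Omega(x):=\left(1-\frac{\norm{z_T-x}^2}{\norm{x}^2}\right)_+ .
\]
Thus the normalized error is truncated at one, the error of the zero estimate. For $R=0$ and $T=1$ the truncation is inactive, and we recover the decoder and the function $f_\Omega$ of \cite{LC}.

The training signals $x_1,\ldots,x_m$ are drawn independently from an unknown distribution $\PP$ on $\mathbb{C}^p\setminus\{0\}$, and $\Eemp$ denotes their average. Let $\Omega_{\mathrm{opt}}$ maximize $\E f_\Omega$, and let $\Omega_m$ maximize $\Eemp f_\Omega$. For a given decoder, the excess error of a pattern and the minimax excess error are
\[
\Delta(\Omega):=\E f_{\Omega_{\mathrm{opt}}}-\E f_\Omega,\qquad
\estar:=\inf_{\hat\Omega}\sup_{\PP}\E\,\Delta(\hat\Omega).
\]
The infimum is over all rules, possibly randomized, that map the training signals to a pattern.

\section{Performance Analysis}

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and
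\[
L:=\min\set{T,\ 1/\gamma,\ p/n},\qquad\text{with } 1/0:=\infty.
\]
The first result says that $nL$ can take the place of $p$ in (\ref{eq_LC}).

\begin{thm}\label{thm_upper}
Consider the decoder (\ref{eq_dec}) with any $R\in\RR_\gamma$.
\begin{enumerate}
\item[(a)] We have $\E\,\Delta(\Omega_m)\le C\sqrt{n\log(eL)/m}$. For $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\Delta(\Omega_m)\le C\sqrt{\frac{n\log(eL)}{m}}+\sqrt{\frac{2\log(1/\beta)}{m}}.
\]
Both bounds also hold, with $\gamma=0$, for arbitrary $1$-Lipschitz maps $D_1,\ldots,D_T$ that fix the origin and do not depend on $\Omega$.
\item[(b)] For every $\eta>0$ there is an $M$, depending only on $\eta$, such that if $L\ge M$ and $m\ge Mn\log L$, then
\[
\E\,\Delta(\Omega_m)\le(1+\eta)\sqrt{\frac{n\log L}{2m}}.
\]
\end{enumerate}
\end{thm}

For the linear decoder, part (a) also follows from the Cauchy--Schwarz inequality. The difficulty for $T>1$ is that the denoiser moves energy between frequencies. A frequency at which the signal vanishes can then matter, and whether it does depends on the rest of the pattern. The proof shows that only $\mathcal{O}(nL)$ frequencies matter at a fixed accuracy, if they are chosen adaptively.

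No learning rule can improve on part (b).

\begin{thm}\label{thm_sharp}
For every $\eta>0$ there is an $M$, depending only on $\eta$, with the following property. For all $n,p,T,\gamma,m$ with $L\ge M$ and $m\ge Mn\log L$, there is an $R\in\RR_\gamma$ for which
\[
\estar\ge(1-\eta)\sqrt{\frac{n\log L}{2m}}.
\]
\end{thm}

The extremal decoder is a damped Papoulis--Gerchberg iteration \cite{Papoulis} for a specially chosen subspace, so it is linear in $y$. The same order is attained by the standard decoder of compressive sampling.

\begin{thm}\label{thm_ista}
Let $p$ be a power of two, $2\le n\le p/2$, $\lambda>0$ and $\gamma\in[0,1]$. For $R(z)=\lambda\norm{z}_1+\frac\gamma2\norm{z}^2$ and all $T$ and $m$,
\[
c\min\set{1,\sqrt{\frac{n\log(eL)}{m}}}\le\estar\le C\min\set{1,\sqrt{\frac{n\log(eL)}{m}}}.
\]
\end{thm}

The case $\gamma=0$ is ISTA, and the case $T=\infty$ is the elastic net.

Finally, consider the accelerated decoder \cite{BT}, with the usual momentum coefficients $\mu_t:=(t-2)_+/(t+1)$. It starts at $z_{-1}=z_0=0$ and computes
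\begin{equation}
\bar z_{t-1}:=z_{t-1}+\mu_t(z_{t-1}-z_{t-2}),\qquad
z_t:=\prox_R\big(\bar z_{t-1}+\Pi_\Omega(x-\bar z_{t-1})\big). \label{eq_acc}
\end{equation}

\begin{thm}\label{thm_acc}
For $T$ steps of (\ref{eq_acc}) with any $R\in\RR_0$, we have $\E\,\Delta(\Omega_m)\le C\sqrt{nT/m}$. Conversely, if $n\ge2$, $T\ge C$ and $p\ge2^Tn$, there is an $R\in\RR_0$ such that, for all $m$,
\[
\estar\ge c\min\set{1,\sqrt{nT/m}}.
\]
\end{thm}

Thus the order of (\ref{eq_LC}) can be reached after about $\log_2(p/n)$ accelerated steps. Without momentum, reaching it takes a number of steps polynomial in $p/n$.

\section{Discussions}

The trade-off between computation and accuracy proposed in \cite{LC} involves a third resource. In the regime of Theorem \ref{thm_sharp}, excess error $\varepsilon$ costs about $n\log L/(2\varepsilon^2)$ training signals in the worst case. Early stopping and strong convexity reduce this cost, while momentum can remove the benefit of early stopping. Once $T$ and $1/\gamma$ exceed $p/n$, counting patterns is asymptotically optimal.

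The upper bounds use only that the projections onto different frequencies are mutually orthogonal. They therefore hold for every unitary $\FF$, and for Cartesian line sampling with $n$ and $p$ counting lines.

The results are worst-case and purely statistical. We give no efficient algorithm for computing $\Omega_m$, and the hard ensembles are not models of anatomy. The regularizers in Theorems \ref{thm_sharp} and \ref{thm_acc} depend on the problem parameters, and the constants $c$ in Theorems \ref{thm_ista} and \ref{thm_acc} are very small. We do not know whether the lower bound of Theorem \ref{thm_acc} holds for the $\ell_1$-norm.

\section{Proofs}

Auxiliary symbols are local to each subsection.

\subsection{A Covering Lemma}

We use the standard proximal gradient inequality \cite[Lemma 3.5]{BD}: For every $u$,
\[
\Phi(z_t)+\tfrac12\norm{z_t-u}^2\le\Phi(u)+\tfrac12\norm{z_{t-1}-u}^2 .
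\]
Taking $u=z_{t-1}$ shows that $\Phi(z_t)$ is non-increasing. Taking $u=z_T$ then shows that $\norm{z_t-z_T}$ is non-increasing for $t\le T$. Summing the inequality over $t$, and using $z_0=0$, we obtain
\begin{equation}
\Phi(z_T)-\Phi(u)\le\frac{\norm{u}^2}{2T},\qquad \norm{z_t}\le2\norm{z_T}\quad(t\le T). \label{eq_pg}
\end{equation}
Both statements pass to the limit $T=\infty$ when $\gamma>0$.

\begin{lem}\label{lem_cover}
Let $R\in\RR_\gamma$, let $\QQ$ be any distribution on $\mathbb{C}^p\setminus\{0\}$, and let $\delta\in(0,1]$. The functions $f_\Omega$ can be covered by $(CL/\delta^3)^n$ balls of radius $\delta$ in $L^2(\QQ)$. For $1$-Lipschitz maps $D_t$ fixing the origin, $(CL^2/\delta^2)^n$ balls suffice, where $\gamma=0$.
\end{lem}

\begin{proof}
Let the $D_t$ be $1$-Lipschitz; we allow them to depend on $x$, but not on $\Omega$. Suppose that $B\ge1$ is such that every sequence of the form $w_0=0$, $w_t=D_t(w_{t-1}+\Pi_{S_t}(x-w_{t-1}))$, with arbitrary sets $S_t$, satisfies
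\begin{equation}
\sum_{t=1}^T\norm{x-w_{t-1}}^2\le B\norm{x}^2. \label{eq_budget}
\end{equation}
In Steps 1--3 we show that $(4eB/\delta^2)^n$ balls suffice.

\emph{Step 1: A surrogate decoder.} Put $\theta:=\delta^2/(4n)$ and fix $\Omega$. Starting from $w_0=0$, define sets of frequencies $H_t$ and functions $w_t=w_t(x)$ by
\begin{align*}
e_t(k)&:=\sum_{s=1}^{t}\int\frac{\norm{\Pi_{\{k\}}(x-w_{s-1})}^2}{\norm{x}^2}\,d\QQ(x),\qquad H_t:=\set{k:e_t(k)>\theta},\\
w_t&:=D_t\big(w_{t-1}+\Pi_{\Omega\cap H_t}(x-w_{t-1})\big).
\end{align*}
The surrogate ignores a frequency until its accumulated residual energy exceeds $\theta$. The sets $H_t$ increase with $t$ and do not depend on $x$.

\emph{Step 2: Accuracy.} The arguments of $D_t$ in the definitions of $z_t$ and $w_t$ differ by
\[
(I-\Pi_\Omega)(z_{t-1}-w_{t-1})+\Pi_{\Omega\setminus H_t}(x-w_{t-1}).
\]
The two terms are orthogonal. Hence, by induction,
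\begin{equation}
\norm{z_T-w_T}^2\le\sum_{t=1}^T\norm{\Pi_{\Omega\setminus H_t}(x-w_{t-1})}^2. \label{eq_hybrid}
\end{equation}
Divide by $\norm{x}^2$ and integrate. For $k\in\Omega$, the times $t$ with $k\notin H_t$ form an initial segment, so $k$ contributes at most $\theta$. The total is at most $n\theta=\delta^2/4$. As $s\mapsto(1-s^2)_+$ is $2$-Lipschitz, the score of $w_T$ is within $\delta$ of $f_\Omega$ in $L^2(\QQ)$.

\emph{Step 3: Counting.} By (\ref{eq_budget}), $\abs{H_T}\le N:=\lfloor B/\theta\rfloor$, and $N\ge n$. List the elements of $H_T$ in order of entry, breaking ties by index. Record for each whether it lies in $\Omega$, and pad the resulting binary string with zeros to length $N$.

This string determines $w_T$. Indeed, $w_0,\ldots,w_{t-1}$ determine $H_t$ and its ordering, the first $\abs{H_t}$ bits then give $\Omega\cap H_t$, and this determines $w_t$. The string has at most $n$ ones. So the number of surrogates is at most
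\[
\sum_{i\le n}\binom Ni\le(eN/n)^n\le(4eB/\delta^2)^n.
\]

\emph{Step 4: The value of $B$.} If $D_t(0)=0$, orthogonality gives $\norm{w_t}^2\le\norm{w_{t-1}}^2+\norm{x}^2$. Hence $\norm{x-w_{t-1}}^2\le2t\norm{x}^2$, and $B=2T^2$ is admissible.

For $D_t=\prox_R$, add to $R$ the constraint $\norm{z}\le4\norm{x}$. We claim that this does not change $f_\Omega(x)$. The two runs agree until the first time $t$, if there is one, at which the original run has $\norm{z_t}\ge4\norm{x}$. At that time the constrained iterate lies on the boundary of the ball, since an interior minimizer would be the unconstrained minimizer. By (\ref{eq_pg}), both outputs then have norm at least $2\norm{x}$, so both scores are zero. This proves the claim. For the constrained maps, $B=25T$ is admissible, and we obtain a cover of size $(100eT/\delta^2)^n$.

\emph{Step 5: Strong convexity.} Let $\gamma>0$ and $T':=\lceil\gamma^{-1}\log_2(32/\delta)\rceil\le6/(\gamma\delta)$. Each step of (\ref{eq_dec}) contracts by the factor $(1+\gamma)^{-1}\le2^{-\gamma}$. If $T>T'$, then (\ref{eq_pg}) gives
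\[
\norm{z_T-z_{T'}}\le2^{-\gamma T'}\norm{z_{T-T'}}\le\frac{\delta}{16}\norm{z_T}.
\]
If either $z_T$ or $z_{T'}$ has a positive score, it follows that $\norm{z_T}\le4\norm{x}$. So the two scores always differ by at most $\delta/2$. Step 4, with $\min\{T,T'\}$ steps and radius $\delta/2$, now gives a cover of size $(C/(\gamma\delta^3))^n$.

Finally, there are at most $(ep/n)^n$ patterns. Taking the best of these bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm_upper}}

We use symmetrization, Dudley's entropy integral, and the inequalities of Hoeffding and McDiarmid; see \cite{BLM}. Put $r:=\sqrt{n\log(eL)/m}$. Let $\mathcal{G}$ be a family of differences $f_\Omega-f_{\Omega'}$, or of squares of such differences. By Lemma \ref{lem_cover}, its covering number at radius $u\le1$, in any $L^2(\QQ)$, is at most $(CL/u)^{6n}$. Let $\hat\sigma^2:=\max_{g\in\mathcal{G}}\Eemp g^2\le1$. Since $\log(CL/u)\le C\log(eL)/u$, we have
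\begin{equation}
\E\max_{g\in\mathcal{G}}(\Eemp-\E)g\le C\,\E\int_0^{\hat\sigma}\sqrt{\frac{n\log(CL/u)}{m}}\,du\le Cr\,(\E\,\hat\sigma^2)^{1/4}. \label{eq_dudley}
\end{equation}

By the definition of $\Omega_m$,
\[
\Delta(\Omega_m)\le Z:=\max_\Omega\,(\Eemp-\E)(f_\Omega-f_{\Omega_{\mathrm{opt}}}).
\]
By (\ref{eq_dudley}), $\E Z\le Cr$. Changing one training signal changes $Z$ by at most $2/m$, so McDiarmid's inequality completes the proof of (a).

For (b), note that $\E Z=\E\max_\Omega(\Eemp-\E)f_\Omega$. Lemma \ref{lem_cover} with $\QQ=\PP$ provides at most $(CL/\delta^3)^n$ patterns whose scores form a $2\delta$-net in $L^2(\PP)$. Let $\mathcal{G}$ consist of the differences between each $f_\Omega$ and its nearest net point. Applying (\ref{eq_dudley}) to their squares gives $\E\,\hat\sigma^2\le4\delta^2+Cr$. Hoeffding's maximal inequality on the net and (\ref{eq_dudley}) on $\mathcal{G}$ then yield
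\[
\E Z\le\sqrt{\frac{n\log(CL/\delta^3)}{2m}}+Cr\,(\delta^2+r)^{1/4}.
\]
Take $\delta:=1/\log(eL)$. For $M\ge e$, the assumptions give $r^2\le2/M$ and $\delta\le1/\log M$. Hence the ratio of the right-hand side to $\sqrt{n\log L/(2m)}$ tends to one, uniformly, as $M\to\infty$. \qed

\subsection{Two Lower Bound Lemmas}

The lemmas in this subsection apply to any decoder. Let $x_{j,\xi}$ be non-zero signals indexed by $j\in\{1,\ldots,J\}$ and by $\xi$ in a finite set. Let $\PP_0$ be the law of $x_{j,\xi}$ for uniform $(j,\xi)$, and let $\E_\xi$ denote the uniform average over $\xi$.

\begin{lem}\label{lem_plant}
For each $j$, let $h_{j,1},\ldots,h_{j,K}$ be $[-1,1]$-valued functions of $\xi$ that have mean zero and are pairwise orthogonal. Put
\[
a_{j,k}(\Omega):=\E_\xi\big[h_{j,k}(\xi)f_\Omega(x_{j,\xi})\big].
\]
Suppose that for every $b\in\{1,\ldots,K\}^J$, some pattern $\Omega_b$ that is optimal for $\PP_0$ satisfies $J^{-1}\sum_ja_{j,b_j}(\Omega_b)\ge\alpha>0$. If $0<\eta\le1/4$ and $K\ge(\eta\alpha)^{-2/\eta^2}$, then
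\[
\estar\ge(1-2\eta)\,\alpha\,\epsilon,\qquad\text{where }\ \epsilon:=\min\set{\eta,\sqrt{\frac{2(1-3\eta)J\log K}{m}}}.
\]
\end{lem}

\begin{proof}
Draw $b$ uniformly, and give $(j,\xi)$ the density $1+\epsilon h_{j,b_j}(\xi)$ with respect to the uniform law. We may let the learner observe the pairs $(j,\xi)$. The mean score of $\Omega$ equals its mean under $\PP_0$ plus $\epsilon J^{-1}\sum_ja_{j,b_j}(\Omega)$. Comparing with $\Omega_b$, we get
\[
\Delta(\hat\Omega)\ge\epsilon\Big(\alpha-J^{-1}\sum_ja_{j,b_j}(\hat\Omega)\Big).
\]
It therefore suffices to prove $\E\,a_{j,b_j}(\hat\Omega)\le2\eta\alpha$ for each $j$.

Fix $j$ and condition on the other coordinates of $b$. Let $\mathcal{K}:=\{k:a_{j,k}(\hat\Omega)>\eta\alpha\}$. Bessel's inequality gives $\abs{\mathcal{K}}\le(\eta\alpha)^{-2}$. Let $\QQ_k$ be the law of the data when $b_j=k$, and let $\QQ_0$ be the law with $h_{j,b_j}$ replaced by zero. Taylor's theorem gives
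\[
(1+u)^{1+\eta}\le1+(1+\eta)u+\frac{\eta(1+\eta)}{2(1-\eta)}u^2\qquad(\abs{u}\le\eta).
\]
Each observation has index $j$ with probability $1/J$, so
\[
\left\Vert\frac{d\QQ_k}{d\QQ_0}\right\Vert_{L^{1+\eta}(\QQ_0)}\le\exp\left(\frac{\eta\, m\epsilon^2}{2(1-\eta)J}\right)\le K^{\eta(1-2\eta)}.
\]
By the inequalities of H\"older and Jensen,
\[
\frac1K\sum_{k=1}^K\QQ_k(k\in\mathcal{K})\le K^{\eta(1-2\eta)}\left(\frac{(\eta\alpha)^{-2}}{K}\right)^{\eta/(1+\eta)}\le(\eta\alpha)^{-2\eta}K^{-\eta^2}\le\eta\alpha.
\]
As $a_{j,k}\le1$, the required bound follows.
\end{proof}

For a non-linear decoder, we cannot usually identify the optimal patterns. The next lemma avoids doing so, by shifting an unknown optimal pattern.

Let $n\ge2$ and $J:=\lfloor n/2\rfloor$. Consider $J$ disjoint \emph{blocks} of frequencies whose union omits at least one frequency. Each block is identified with one common set, consisting of $\ell$ \emph{probes} labelled by $\mathbb{Z}_\ell$ and possibly some other elements. Write $S_j$ for the part of $\Omega$ in block $j$, and let $\xi$ range over $\{0,1\}^{\mathbb{Z}_\ell}$.

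\begin{lem}\label{lem_erase}
Suppose that $f_\Omega(x_{j,\xi})=g(S_j,\xi)$ for some function $g$, and put $G(S):=\E_\xi\, g(S,\xi)$. Suppose also that, for some $c_0\in(0,1]$:
\begin{enumerate}
\item[(i)] $g(S,\xi)$ is unchanged if $\xi$ and the probes in $S$ are shifted by the same element of $\mathbb{Z}_\ell$;
\item[(ii)] $g(S,\xi)\le c_0/4$ whenever $\xi$ vanishes on all probes in $S$;
\item[(iii)] $G(S)\ge c_0$ for some $S$ with two elements.
\end{enumerate}
Then $\estar\ge c_1\min\{1,\sqrt{n\log\ell/m}\}$ for $\ell\ge\ell_0$, where $c_1>0$ and $\ell_0$ depend only on $c_0$.
\end{lem}

\begin{proof}
Fix a pattern that is optimal for $\PP_0$, with parts $S_j$. A competing pattern uses the set from (iii) in every block, together with one frequency outside the blocks if $n$ is odd. Hence $J^{-1}\sum_jG(S_j)\ge c_0$.

Put $s:=12/c_0$, and call $j$ \emph{good} if $\abs{S_j}\le s$ and $G(S_j)\ge c_0/2$. Since $n\le3J$, at most a fraction $c_0/4$ of the blocks have $\abs{S_j}>s$. So at least a fraction $c_0/4$ are good.

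For good $j$, choose $K:=\lfloor\ell/s^2\rfloor$ pairwise disjoint shifts of the set of probes in $S_j$. This can be done greedily, as each choice excludes at most $s^2$ shifts. Let $E_{j,k}$ be the event that $\xi$ vanishes on the $k$-th shifted set. For fixed $j$, these events are independent and have a common probability $\pi_j\ge2^{-s}$. Put $h_{j,k}:=\pi_j-\mathbf{1}_{E_{j,k}}$ for good $j$, and $h_{j,k}:=0$ otherwise.

Obtain $\Omega_b$ by applying the $b_j$-th shift to the probes in every good block. By (i), $\Omega_b$ is still optimal for $\PP_0$. By (ii), for good $j$,
\[
a_{j,b_j}(\Omega_b)\ge\pi_j\big(G(S_j)-c_0/4\big)\ge2^{-s}c_0/4.
\]
Now apply Lemma \ref{lem_plant} with $\alpha=2^{-s}c_0^2/16$ and $\eta=1/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_sharp}}

Fix $\rho\in(0,1/20]$, and let $M$ be large in terms of $\rho$. Put
\[
K:=\lfloor\rho^3L\rfloor,\qquad\kappa:=\frac1{\rho^2L},\qquad\gamma':=\frac{1}{\rho L}\ge\gamma.
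\]
Take $J=n$ disjoint blocks of $\lfloor L\rfloor$ frequencies, and call $K$ frequencies in each block probes. Let $u_j$ be a unit vector with spectrum in block $j$, whose Fourier coefficients equal $\sqrt\kappa$ on the probes and are constant on the rest of the block. The probes carry total energy $K\kappa\le\rho$, and every other frequency carries energy at most $2/L$.

Let $R(z):=\frac{\gamma'}2\norm{z}^2$ on the span of $u_1,\ldots,u_n$, and $R:=\infty$ elsewhere. Then $R\in\RR_\gamma$, and $\prox_R$ is the projection onto the span divided by $1+\gamma'$. For $\xi\in\{0,1\}^K$, obtain $x=x_{j,\xi}$ from $u_j$ by multiplying the coefficient of the $k$-th probe by $\xi_k$. Then $\langle x,u_j\rangle=\norm{x}^2\in[1-\rho,1]$.

Let $S$ be the part of $\Omega$ in block $j$, and put $s:=\norm{\Pi_Su_j}^2$ and $s':=\norm{\Pi_Sx}^2\le s$. The iterates are $z_t=\zeta_tu_j$, where $(1+\gamma')\zeta_t=(1-s)\zeta_{t-1}+s'$. Therefore
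\[
\zeta_T=\frac{s'}{s+\gamma'}\left[1-\Big(\frac{1-s}{1+\gamma'}\Big)^T\right],\qquad
f_\Omega(x)=\left(2\zeta_T-\frac{\zeta_T^2}{\norm{x}^2}\right)_+ .
\]
The square bracket lies in $[1-\rho,1]$, since $(1+\gamma')^T\ge\gamma'L=1/\rho$. Write $G(S):=\E_\xi f_\Omega(x_{j,\xi})$.

Suppose that $S$ consists of the $k$-th probe alone. If $\xi_k=0$, the score is zero. If $\xi_k=1$, then $1\ge\zeta_T\ge(1-\rho)/(1+\rho)\ge1-2\rho$, and the score is at least $1-4\rho^2-\rho/(1-\rho)\ge1-2\rho$. Hence $\alpha:=G(S)\ge1/2-\rho\ge0.45$. By symmetry, $\alpha$ does not depend on $j$ or $k$.

We claim that $G(S)\le\alpha\abs{S}$ for every $S$. When $\xi$ vanishes on all probes in $S$, the score is at most $2s'/\gamma'\le4\rho\abs{S}$. This settles the empty set and the singletons that are not probes. For $\abs{S}=2$, this event has probability at least $1/4$, so $G(S)\le3/4+2\rho\le2\alpha$. For $\abs{S}\ge3$, we have $G(S)\le1\le3\alpha$.

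Consequently, every pattern with one probe in each block is optimal for $\PP_0$. Let $\Omega_b$ consist of the $b_j$-th probe of each block $j$, and let $h_{j,k}:=2\xi_k-1$. Then $a_{j,b_j}(\Omega_b)=\alpha$. Apply Lemma \ref{lem_plant} with $\rho$ in place of $\eta$. For large $M$, the condition on $K$ holds and $\epsilon$ equals the second term of its minimum, so
\[
\estar\ge(1-2\rho)^2\sqrt{\frac{(1-3\rho)\,n\log K}{2m}}.
\]
Since $\log K/\log L\to1$ as $L\to\infty$, it remains to take $\rho$ small and then $M$ large. \qed

\subsection{Proof of Theorem \ref{thm_ista}}

The upper bound follows from Theorem \ref{thm_upper}(a) and $\Delta\le1$. For the lower bound, note that $\prox_R$ is entrywise soft-thresholding at level $\lambda$, followed by division by $1+\gamma$.

\emph{Large $L$.} Let $\ell$ be the largest power of two with $2\ell^3\le L$. Assume that $L$ is so large that $\ell\ge\max\{8,\ell_0\}$, where $\ell_0$ is given by Lemma \ref{lem_erase} for $c_0=1/40$. Then $\ell$ divides $p$, and $J=\lfloor n/2\rfloor<p/\ell$. Let block $j$ consist of the probes $j+kp/\ell$, $k\in\mathbb{Z}_\ell$. Define $U_j:\mathbb{C}^\ell\to\mathbb{C}^p$ by
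\[
(U_jv)(s):=\lambda\ell\,e^{2\pi ijs/p}\,v(s\bmod\ell).
\]
This map is a multiple of an isometry. It satisfies $\Pi_\Omega U_j=U_j\Pi_{S_j}$, where the last projection refers to the Fourier transform on $\mathbb{C}^\ell$. It also carries soft-thresholding at level $1/\ell$ to soft-thresholding at level $\lambda$. So the score of $U_jv$ equals the score of $v$ in dimension $\ell$, with pattern $S_j$ and with $1/\ell$ in place of $\lambda$.

Let $v_\xi\in\mathbb{C}^\ell$ have Fourier transform $\xi/\sqrt\ell$, and put $x_{j,\xi}:=U_jv_\xi$. For $\xi=0$, use instead any non-zero signal of norm at most $\lambda$; all its iterates vanish for every pattern. Condition (i) of Lemma \ref{lem_erase} holds because soft-thresholding commutes with modulation. Condition (ii) holds because zero measurements give the zero output.

For (iii), take $S=\{0,1\}$. With probability at least $1/8$, we have $\xi_0=\xi_1=1$ and $\nu:=\ell^{-1}\sum_k\xi_k\ge1/2$. On this event, $v_\xi$ has the same measurements as the unit spike $e_0$. Put
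\[
\Phi_0(z):=\tfrac12\norm{\Pi_S(z-e_0)}^2+\norm{z}_1/\ell,\qquad z^*:=e_0/2,\qquad q(s):=\tfrac12(1+e^{2\pi is/\ell}).
\]
Then $\Pi_S(e_0-z^*)=q/\ell$ and $q(0)=1$, while $\abs{q(s)}\le\cos(\pi/\ell)\le1-4/\ell^2$ for $s\ne0$. Expanding the square gives
\begin{align*}
\Phi_0(z)-\Phi_0(z^*)&=\tfrac12\norm{\Pi_S(z-z^*)}^2+\frac{\norm{z}_1-\re\langle q,z\rangle}{\ell}\\
&\ge\frac1{2\ell}\Big|\sum_sz(s)-\frac12\Big|^2+\frac4{\ell^3}\sum_{s\ne0}\abs{z(s)}.
\end{align*}
On the other hand, (\ref{eq_pg}) for $\Phi=\Phi_0+\frac\gamma2\norm{\cdot}^2$ gives
\[
\Phi_0(z_T)-\Phi_0(z^*)\le\frac{1/T+\gamma}{8}\le\frac1{8\ell^3}.
\]
Hence $\sum_{s\ne0}\abs{z_T(s)}\le1/32$ and $\abs{\sum_sz_T(s)-1/2}\le1/(2\ell)\le1/16$. It follows that $\norm{z_T-z^*}\le1/8$.

Since $\norm{v_\xi}^2=\langle v_\xi,e_0\rangle=\nu$, we have $\norm{v_\xi-z^*}=1/2$. So the score is at least $1-(5/8)^2/\nu\ge7/32$, and $G(S)\ge7/256>1/40$. Lemma \ref{lem_erase} gives the result, as $\log\ell\ge c\log(eL)$.

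\emph{Bounded $L$.} Here a routine Assouad argument \cite{Tsybakov} suffices. Let $x$ be a single Fourier mode with entries of modulus $2\lambda$. If its frequency is sampled, then $z_T=x/(2+2\gamma)$, and the score is a constant that is at least $7/16$. Otherwise the score is zero.

Take $n$ disjoint pairs of such modes, and put $\epsilon:=\min\{1/2,\sqrt{n/(8m)}\}$. In each pair, independently, a uniformly chosen \emph{heavy} mode receives probability $(1+\epsilon)/(2n)$, and the other receives $(1-\epsilon)/(2n)$. Two data laws that differ in one pair have Kullback--Leibler divergence at most $4m\epsilon^2/n\le1/2$, and hence total variation distance at most $1/2$. So in each pair, the probability that $\hat\Omega$ contains the heavy mode exceeds that for the light mode by at most $1/2$.

As $\abs{\hat\Omega}=n$, at least $n/4$ heavy modes are missed on average. Each miss costs at least $(7/16)\epsilon/n$, so $\estar\ge7\epsilon/64$. \qed

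\subsection{Proof of Theorem \ref{thm_acc}}

A bar over any sequence denotes the extrapolation in (\ref{eq_acc}). All sequences vanish at times $-1$ and $0$.

For the upper bound, repeat Steps 1--3 of Lemma \ref{lem_cover}, with the extrapolated iterates $\bar w$ on the right-hand sides of the definitions of $e_t$ and $w_t$. We have $\norm{\bar w_{t-1}}\le3\max_{s<t}\norm{w_s}$ and $\norm{w_t}\le\norm{\bar w_{t-1}}+\norm{x}$, so $B=C^T$ is admissible. Likewise,
\[
\norm{z_t-w_t}\le3\max_{s<t}\norm{z_s-w_s}+\norm{\Pi_{\Omega\setminus H_t}(x-\bar w_{t-1})}.
\]
By the Cauchy--Schwarz inequality, the analogue of (\ref{eq_hybrid}) holds with an extra factor $9^T$. Taking $\theta=\delta^2/(4n\,9^T)$ gives a cover of size $(C^T/\delta^2)^n$. The proof of Theorem \ref{thm_upper}(a) then applies with $C^T$ in place of $L$.

For the lower bound, we build a decoder that extracts a constant score from any one of exponentially many weak probes. Resetting a coordinate at every third step makes it grow exponentially, as observed in \cite{AK}. We must also make this coordinate a constant fraction of the whole output. Let $T$ be sufficiently large, and put
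\[
\ell:=\lfloor2^{T/1000}\rfloor,\qquad W:=10^6T,\qquad\omega:=W/\ell,\qquad\tau_i:=\lceil0.99T\rceil+3i.
\]
Note that $\omega T^2\to0$ as $T\to\infty$.

\emph{Step 1: An amplified sequence.} Define
\[
q_t:=\bar a_{t-1}+\frac{W-\bar a_{t-1}}{\ell},\qquad
a_t:=\begin{cases}0,&t\in\{\tau_1,\ldots,\tau_k\},\\ q_t,&\text{otherwise},\end{cases}
\]
where the number $k$ of resets is fixed below. Put $A_i:=a_{\tau_i-1}$. At times other than resets, as long as $\abs{\bar a_{t-1}}\le W/2$, the increments $d_t:=a_t-a_{t-1}$ satisfy
\begin{equation}
d_t-\mu_td_{t-1}\in[\omega/2,\,2\omega]. \label{eq_force}
\end{equation}
By induction, $\omega/2\le d_t\le2\omega t$ for $1\le t<\tau_1$. So $\omega T/4\le A_1\le2\omega T^2$.

For $t\ge\tau_1$ we have $\mu_t=1-\mathcal{O}(1/T)$. Thus $\abs{A_i}\ge\omega T/4$ implies
\[
a_{\tau_i+1}=-(1+\mathcal{O}(1/T))A_i,\qquad A_{i+1}=a_{\tau_i+2}=-(2+\mathcal{O}(1/T))A_i.
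\]
Hence $A_{i+1}/A_i\in[-2.1,-1.9]$ as long as the resets continue. Let $k$ be the first even index with $\abs{A_k}\ge1/40$. Then $k\ge4$ and $-1/9\le A_k\le-1/40$. As $A_1\ge1/\ell$, we have $k\le3+\log\ell/\log1.9$, and so $\tau_k\le0.995T$. Using geometric growth and $\abs{a_{\tau_i-2}}\le\abs{A_i}$, we also obtain
\begin{equation}
\sum_{i=1}^k\abs{A_i}\le\tfrac14,\qquad\abs{q_{\tau_i}}\le4\abs{A_i}. \label{eq_peaks}
\end{equation}

Up to the last reset we have $\abs{a_t}\le1/9$, and $d_{\tau_k}=\abs{A_k}$. The product of the $\mu_t$ over $\tau_k<t\le T$ is at least $0.96$. So (\ref{eq_force}) gives, inductively, $d_t\in[1/50,1/5]$ for these $t$. Therefore
\begin{equation}
\abs{a_t}\le\tfrac15\max\{1,t-\tau_k\}\quad(t\le T),\qquad 10^{-4}T\le a_T\le T/500. \label{eq_amp}
\end{equation}

\emph{Step 2: A clock for each reset.} A fixed convex function must carry out the resets. We use one auxiliary coordinate per reset, which meets a wall at the right time and bounces off it. Fix $\tau=\tau_i$. Define a sequence $s_t=s_t^{(i)}$ through its increments $v_t:=s_t-s_{t-1}$:
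\[
v_t:=\mu_tv_{t-1}+4/T-Q_t.
\]
Here $Q_t:=0$ for $t\notin\{\tau,\tau+1\}$, and $Q_\tau,Q_{\tau+1}$ are chosen so that $v_\tau=1/4$ and $v_{\tau+1}=-1/4$.

One checks that $v_1=4/T$ and $v_t=(t+2)/T$ for $2\le t<\tau$. It follows that $Q_\tau\in[0.74,0.75]$ and $Q_{\tau+1}\in[0.49,0.51]$. After time $\tau+1$, the increments grow by at most $5/T$ per step, so $-1/4\le v_t\le-1/5$ for $\tau<t\le T$. Hence $\abs{s_t}\le T$ and $s_{\tau+1}=s_{\tau-1}$. By (\ref{eq_amp}), for every $t\le T$ with $t\ne\tau$,
\begin{equation}
s_t\le s_{\tau-1},\qquad s_\tau-s_t\ge\tfrac15\max\{1,t-\tau\}\ge\abs{a_t}. \label{eq_clock}
\end{equation}

Define
\[
\psi_i(s,a):=-4s/T+Q_{\tau+1}(s-s_{\tau-1})_++(Q_\tau-Q_{\tau+1})(s-s_\tau+\abs{a})_+ .
\]
This function is convex, even in $a$, at least $-4$, and zero at the origin. Note that $\bar s_{t-1}-s_t=Q_t-4/T$. By (\ref{eq_clock}) and $s_{\tau+1}=s_{\tau-1}$, the vector $(\bar s_{t-1}-s_t,\,0)$ is a subgradient of $\psi_i$ at $(s_t,a_t)$ for each $t\ne\tau$. At $(s_\tau,a_\tau)=(s_\tau,0)$, the vector $(\bar s_{\tau-1}-s_\tau,\,q)$ is a subgradient for every $\abs{q}\le1/5$.

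\emph{Step 3: Combining the clocks.} Let $\rho_i:=\sqrt{20\abs{A_i}}$, so that $\sum_i\rho_i^2\le5$ and $\abs{q_{\tau_i}}\le\rho_i^2/5$ by (\ref{eq_peaks}). Put $\sigma_t:=(\rho_is_t^{(i)})_{i\le k}$, so that $\norm{\sigma_t}^2\le5T^2$. On $\mathbb{R}\times\mathbb{R}^k\times\mathbb{R}$, define
\[
R_0(b,\sigma,a):=\Big(5b+\sum_{i=1}^k\rho_i^2\,\psi_i\big(\sigma(i)/\rho_i,\,a\big)\Big)_+ .
\]
This function is convex, non-negative, even in $a$, and zero at the origin. The sum is at least $-20$, so the expression in parentheses is positive when $b=5$. By Step 2, the vector $(5,\ \bar\sigma_{t-1}-\sigma_t,\ q_t-a_t)$ is therefore a subgradient of $R_0$ at $(5,\sigma_t,a_t)$. Equivalently,
\begin{equation}
(5,\sigma_t,a_t)=\prox_{R_0}(10,\bar\sigma_{t-1},q_t),\qquad 1\le t\le T. \label{eq_traj}
\end{equation}

\emph{Step 4: The ensemble.} Take $J=\lfloor n/2\rfloor$ blocks, each with $\ell$ probes and $k+2$ other frequencies. They fit with frequencies to spare, because $p\ge2^Tn$. In a given block, denote the unit Fourier modes of the other frequencies by $\phi_0,\ldots,\phi_k,\phi_*$. Let $u_\xi$ have Fourier coefficients $\xi/\sqrt\ell$ on the probes and zero elsewhere, and let $u$ be this vector for $\xi\equiv1$.

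Let $R$ be finite exactly on the signals whose spectrum lies in the blocks and whose component in each block has the form $b\phi_0+\sum_{i=1}^k\sigma(i)\phi_i+au$ with real coefficients. On these signals, let $R$ be the sum of $R_0(b,\sigma,a)$ over the blocks. Then $R\in\RR_0$. In block $j$, put
\[
x_{j,\xi}:=10\phi_0+W\phi_*+Wu_\xi .
\]
The iterates for this signal stay in block $j$. So its score has the form $g(S_j,\xi)$, and condition (i) of Lemma \ref{lem_erase} holds by symmetry. We verify the other two conditions with $c_0=10^{-12}$.

If $\xi$ vanishes on all sampled probes, then the coordinate $a$ of every iterate is zero, because $R_0$ is even in $a$. The squared error is then at least $\norm{x_{j,\xi}}^2-100$. So the score is at most $100/W^2\le c_0/4$, which is (ii).

For (iii), let $S$ consist of the frequency of $\phi_0$ and the probe labelled $0$. With probability at least $1/4$, we have $\xi_0=1$ and $\langle u_\xi,u\rangle\ge1/2$. On this event, the argument of $\prox_R$ in (\ref{eq_acc}), projected onto the domain of $R$, has coordinates $(10,\bar\sigma_{t-1},q_t)$, and $z_t$ has coordinates $(5,\sigma_t,a_t)$. Both claims follow by induction from (\ref{eq_traj}). By (\ref{eq_amp}), the score is at least
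\[
\frac{2\re\langle x_{j,\xi},z_T\rangle-\norm{z_T}^2}{\norm{x_{j,\xi}}^2}\ge\frac{Wa_T-6T^2}{3W^2}\ge\frac{94}{3}\cdot10^{-12}\ge4c_0 .
\]
This proves (iii). Since $\log\ell\ge cT$, Lemma \ref{lem_erase} completes the proof. \qed

\end{document}
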